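\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title[LAN without efficient estimators]{LAN without efficient estimators for an Ornstein-Uhlenbeck process with Poisson jumps of large intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider an Ornstein-Uhlenbeck process driven by a Brownian motion and a compensated Poisson process with unit jumps. It is observed at $n$ equidistant times with step $\Delta_n$, where $n\Delta_n\to\infty$ and $n\Delta_n^2\to0$. The drift and diffusion parameters stay in compact subsets of $(0,\infty)$, and the intensity $\lambda\geq1$ may grow with $n$. We show that local asymptotic normality holds with the information matrix of the fixed-parameter theory if and only if $\lambda\Delta_n^2\to0$, but that the resulting lower bound is attainable only on a strictly smaller range. For $\lambda\Delta_n^2\to0$ we find the asymptotic minimax mean squared error for $\lambda$, including its constant. It leaves the information bound at $\lambda=\frac{1}{4\Delta_n}\sqrt{n/\log(n/\Delta_n)}$. The cause is an ambiguity between $\lambda$ and $\lambda+1/\Delta_n$. Once $\lambda\Delta_n$ reaches order $\sqrt n$, it adds a fourth Gaussian coordinate to the likelihood of this three-parameter model. A single observation off the grid makes the bound attainable again whenever $\lambda\Delta_n^2\to0$.
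\end{abstract}
\maketitle

\section{Introduction}

Let $B$ be a standard Brownian motion and $N$ an independent Poisson process with intensity $\lambda$. For a fixed $x_0\in\R$, let $X$ be the Ornstein-Uhlenbeck process
\begin{equation}\label{model}
X_t=x_0-\theta\int_0^tX_s\,ds+\sigma B_t+N_t-\lambda t .
\end{equation}
The parameter $\vt=(\theta,\sigma,\lambda)\in(0,\infty)^3$ is to be estimated from $X^n=(X_{k\Delta})_{0\leq k\leq n}$, whose law is denoted by $\P_n^\vt$. Throughout the paper, the step $\Delta=\Delta_n$ satisfies
\begin{equation}\label{scheme}
T:=n\Delta\to\infty,\qquad n\Delta^2\to0 .
\end{equation}

For fixed $\vt$, the local asymptotic normality (LAN) of this model is the main result of Tran \cite{T}. To state it, set
\begin{equation*}
\Gamma(\vt)=\mathrm{diag}\Big(\frac{\sigma^2+\lambda}{2\theta\sigma^2},\ \frac2{\sigma^2},\ \frac1{\sigma^2}+\frac1\lambda\Big),
\end{equation*}
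and let $\varphi$ be the diagonal matrix with entries $\varphi_1=(T\Gamma_{11})^{-1/2}$, $\varphi_2=(n\Gamma_{22})^{-1/2}$, $\varphi_3=(T\Gamma_{33})^{-1/2}$. In its usual form, the property says that for $z\in\R^3$, under $\P_n^\vt$,
\begin{equation}\label{lan}
\log\frac{d\P_n^{\vt+\varphi z}}{d\P_n^\vt}=z\cdot S_n-\frac{|z|^2}2+o_\P(1),\qquad S_n\Rightarrow\N(0,I_3).
\end{equation}
We have corrected two points of \cite{T}. The first entry of $\Gamma$ is printed there with $\sigma^2+1$, whereas the stationary variance is $(\sigma^2+\lambda)/(2\theta)$. The second condition in \eqref{scheme} is printed as $n\Delta^2\to\infty$ in Section 2, and used as $n\Delta^2\to0$ in Lemma 4.8. Our proofs do not rely on \cite{T}.

By the H\'ajek-Le Cam theory, \eqref{lan} makes $\varphi_3^2$ an asymptotic minimax lower bound for the mean squared error in $\lambda$. The term $1/\sigma^2$ of $\Gamma_{33}$ comes from the compensator in \eqref{model}, and it does not decay as $\lambda$ grows. The bound thus suggests that every intensity, however large, can be found with an absolute error of order $\sigma/\sqrt T$. This is so when the whole path is seen and $\theta$ is known, since \eqref{model} then reveals $\lambda-\sigma B_T/T$. We ask over which range of intensities \eqref{lan} remains valid, and over which range the bound can be attained from $X^n$.

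For a fixed parameter, LAN was obtained by Gobet \cite{G} for ergodic diffusions, and by Kohatsu-Higa, Nualart and Tran \cite{KNT} for the L\'evy analogue of \eqref{model}. Ogihara and Uehara \cite{OU} treat general jump-diffusions whose jumps have a density, and deduce the efficiency of the estimator of Shimizu and Yoshida \cite{SY}. In these jump models most sampling intervals contain no jump. The closest work with many jumps per interval is that of Duval and Hoffmann \cite{DH}, on a compound Poisson process with symmetric jumps $\pm1$. They prove LAN and construct an efficient estimator at all time scales, under a growth condition at the macroscopic scale. That model has no compensator, and its macroscopic information is $n/(2\lambda^2)$. Duval \cite{D} proves impossibility results for centered compound Poisson processes whose increments are nearly Gaussian.

We prove that for \eqref{model} the two ranges differ. The expansion \eqref{lan} holds exactly for $\lambda=o(\Delta^{-2})$. Estimators with the efficient limit law, uniformly in the parameter, exist exactly for $\lambda=o(\sqrt n/\Delta)$. The gap between these ranges is nonempty precisely because $n\Delta^2\to0$. In the gap, the local experiment has the same information about $\lambda$ as the whole path, and yet no estimator has a uniformly small absolute error. Our main result replaces the information bound by one that is attained, with its constant, for all $\lambda=o(\Delta^{-2})$.

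The reason is as follows. Raising $\lambda$ by $1/\Delta$ adds on average one jump to each interval, and the compensator removes one more unit. The data determine the numbers of jumps up to a common additive integer, and they determine $\lambda\Delta$ modulo one very precisely. The missing integer has to be read from the variance of the counts.

Ambiguities of this type cause the threshold effects known in frequency and delay estimation \cite{RB,WW}, where phase unwrapping and the use of a second scale are familiar devices. The estimation of an integer normal mean goes back to Hammersley \cite{H}, and the smoothed rounding used below is the best integer equivariant estimator of Teunissen \cite{Te}. We pass from complete to observed data by the method of Le Cam and Yang \cite{LY}, used for sampled diffusions in \cite{BDW,Ni}. We know of no earlier result on this obstruction for sampled jump processes.

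Section 2 states the results and Section 3 collects the tools. The theorems are proved in Section 4, and Section 5 concludes. Three technical proofs are placed in Section 6.

\section{Main results}

Fix compact intervals $\Theta,\Sigma\subset(0,\infty)$. A sequence $\vt_n=(\theta_n,\sigma_n,\lambda_n)\in\Theta\times\Sigma\times[1,\infty)$ is called \emph{admissible} if $\lambda_n\Delta^2\to0$. A limit that holds along all admissible sequences holds uniformly on $\Theta\times\Sigma\times[1,L_n]$ whenever $L_n\Delta^2\to0$.

For $d>0$ and a standard normal variable $Z$, define
\begin{equation*}
g_d(x)=\frac{\sum_{j\in\Z}j\,e^{-d^2(x-j)^2/2}}{\sum_{j\in\Z}e^{-d^2(x-j)^2/2}},\qquad \psi(d)=\E\big[g_d(Z/d)^2\big].
\end{equation*}
By Lemma \ref{integer}, $\psi(d)$ is the minimax quadratic risk for an integer $j$ observed as $j+Z/d$, and
\begin{equation}\label{psi}
\psi(d)\sim d^{-2}\quad(d\to0),\qquad \psi(d)\sim\sqrt{\frac\pi2}\,\frac{e^{-d^2/8}}d\quad(d\to\infty).
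\end{equation}
Set
\begin{equation*}
d_n(\lambda)=\frac{\sqrt{n/2}}{\lambda\Delta},\qquad r_n(\vt)=\frac1{T\,\Gamma_{33}(\vt)}+\frac{\psi(d_n(\lambda))}{\Delta^2}.
\end{equation*}

\begin{theorem}\label{risk}
Assume \eqref{scheme}.
\begin{itemize}
\item[(i)] For every admissible sequence and every $c>1$,
\[
\liminf_{n\to\infty}\ \inf_{\widehat\lambda}\ \sup_{\lambda_n\leq\lambda\leq c\lambda_n}\frac{\E^{\theta_n,\sigma_n,\lambda}[(\widehat\lambda-\lambda)^2]}{r_n(\theta_n,\sigma_n,\lambda)}\geq1 .
\]
The infimum is over all estimators based on $X^n$, which may use $\theta_n$ and $\sigma_n$.
\item[(ii)] There is an explicit estimator $\widehat\lambda_n$, depending only on $X^n$, $\Delta$ and $\max\Theta$, such that along every admissible sequence
\[
\E^{\vt_n}[(\widehat\lambda_n-\lambda_n)^2]\leq(1+o(1))\,r_n(\vt_n).
\]
\end{itemize}
\end{theorem}

This locates the point at which the information bound stops being sharp.

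\begin{corollary}\label{threshold}
Assume \eqref{scheme}, and let
\[
\lambda_n^*=\frac1{4\Delta}\sqrt{\frac n{\log(n/\Delta)}},\qquad \mathcal R_n(L)=\inf_{\widehat\lambda}\sup_{\vt\in\Theta\times\Sigma\times[1,L]}T\,\Gamma_{33}(\vt)\,\E^\vt[(\widehat\lambda-\lambda)^2].
\]
Then $\mathcal R_n(c\lambda_n^*)\to1$ if $0<c\leq1$, and $\mathcal R_n(c\lambda_n^*)=(n/\Delta)^{1-c^{-2}+o(1)}$ if $c>1$.
\end{corollary}

\begin{remark}
If $d_n(\lambda_n)\to0$, then $r_n(\vt_n)\sim2\lambda_n^2/n$. For instance, take $\Delta=n^{-3/4}$ and $\lambda_n=n^{4/3}$, which is admissible. The information bound is asymptotic to $\sigma^2n^{-1/4}$, while $r_n\sim2n^{5/3}$.
\end{remark}

The next theorem shows that the loss is invisible in the LAN expansion, and identifies what that expansion omits.

\begin{theorem}\label{four}
Assume \eqref{scheme}, and let $\vt_n\in\Theta\times\Sigma\times[1,\infty)$.
\begin{itemize}
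\item[(i)] The expansion \eqref{lan} holds at $\vt=\vt_n$ if and only if $(\vt_n)$ is admissible.
\item[(ii)] Suppose that $(\vt_n)$ is admissible and $d_n(\lambda_n)$ is bounded. There are statistics $S_n'$, with $(S_n,S_n')\Rightarrow\N(0,I_4)$ under $\P_n^{\vt_n}$, such that
\[
\log\frac{d\P_n^{\vt_n+\varphi z+(0,0,j_n/\Delta)}}{d\P_n^{\vt_n}}=z\cdot S_n+s_nS_n'-\frac{|z|^2+s_n^2}2+o_\P(1)
\]
for all $z\in\R^3$ and all integers $j_n$ for which $s_n:=j_nd_n(\lambda_n)$ is bounded.
\end{itemize}
\end{theorem}

\begin{remark}
If $d_n(\lambda_n)\to0$ in (ii), then $s_n$ can approach any real number, so the limit is a Gaussian shift on $\R^4$. Maximizing over finite subsets of $\R^4$ shows that the statistic $2\sup_{\vt\in(0,\infty)^3}\log(d\P_n^\vt/d\P_n^{\vt_n})$ is asymptotically at least $\chi^2_4$ in distribution. The usual $95\%$ likelihood region, calibrated on $\chi^2_3$, then has asymptotic coverage at most $90.2\%$.
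\end{remark}

Finally we consider limit laws, and show that the obstruction is due to the equal spacing of the observations. We call $\widehat\vt_n$ \emph{efficient along} $(\vt_n)$ if $\varphi^{-1}(\widehat\vt_n-\vt_n)\Rightarrow\N(0,I_3)$ under $\vt_n$.

\begin{theorem}\label{extra}
Assume \eqref{scheme}.
\begin{itemize}
\item[(i)] Let $L_n\geq1$. An estimator based on $X^n$ that is efficient along all sequences in $\Theta\times\Sigma\times[1,L_n]$ exists if and only if $L_n\Delta/\sqrt n\to0$. Otherwise no estimator satisfies $\widehat\lambda_n-\lambda_n=o_\P(1)$ along all these sequences.
\item[(ii)] Suppose that $X$ is also observed at the single time $n^{1/4}\Delta^2$. Then there is an estimator which, along every admissible sequence, is efficient and has mean squared error at most $(1+o(1))\varphi_3^2$ in $\lambda$. Its components for $\theta$ and $\sigma$ use only $X^n$.
\end{itemize}
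\end{theorem}

\section{Preliminaries}

Unless stated otherwise, $\vt=\vt_n$ is admissible and we drop its index. We take $n$ so large that $n^{-1}\leq\Delta\leq n^{-1/2}$ and $\lambda\leq\Delta^{-2}\leq n^2$. We write $\langle x\rangle=\lfloor x+1/2\rfloor$, and $\phi$ for the standard normal density.

The notation $U=O_L(a_n)$ means that $\|U\|_p\leq C_pa_n$ for every $p<\infty$, uniformly in any time index, and $o_L$ is defined in the same way. By Burkholder's inequality, a sum of $n$ martingale differences that are $O_L(a_n)$ is $O_L(a_n\sqrt n)$. An error $O(n^{-\infty})$ is $O(n^{-A})$ for every $A$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-\infty})$. If $U=O_L(n^{-a})$ and $a'<a$, then $|U|\leq n^{-a'}$ w.o.p.

Set
\[
\mu=\lambda\Delta,\quad\rho=e^{-\theta\Delta},\quad b=1-\rho,\quad\kappa=\frac b{\theta\Delta},\quad v=\sigma^2\int_0^\Delta e^{-2\theta s}ds,\quad\gamma=\frac{\sigma^2+\lambda}{2\theta},\quad w=\frac{\sigma^2}{\sigma^2+\lambda}.
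\]
Let $x_k=X_{k\Delta}$, $K_k=N_{k\Delta}-N_{(k-1)\Delta}$ and $y_k=K_k-\mu$. Solving \eqref{model} gives
\begin{equation}\label{ar}
x_k=\rho x_{k-1}+\eps_k,\qquad \eps_k=\kappa y_k+\sum_{1\leq i\leq K_k}D_{k,i}+\sqrt v\,\xi_k,\qquad D_{k,i}=e^{-\theta\Delta U_{k,i}}-\kappa .
\end{equation}
Here the $K_k$ are Poisson with mean $\mu$, the $U_{k,i}$ are uniform on $[0,1]$, the $\xi_k$ are standard normal, and all are independent. The $D_{k,i}$ are centered. Put $\eta_k=\eps_k-y_k$. Bars denote averages over $1\leq k\leq n$, except that $\bar x=n^{-1}\sum_{k=1}^nx_{k-1}$. Put also
\[
V=\frac1n\sum_{k=1}^n(x_{k-1}-\bar x)^2,\qquad\widetilde\mu=\frac1n\sum_{k=1}^n(y_k-\bar y)^2 .
\]

\begin{lemma}\label{moments}
\begin{itemize}
\item[(i)] $x_k=O_L(\sqrt\lambda)$, $\eps_k=O_L(1+\sqrt\mu)$, $\eta_k=\sigma\sqrt\Delta\,(\xi_k+o_L(1))$, $\bar y=O_L(\sqrt{\mu/n})$ and $\bar x=O_L(\sqrt{\lambda/T})$.
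\item[(ii)] $\widetilde\mu/\mu=1+O_L(n^{-1/2}+(n\mu)^{-1/2})$.
\item[(iii)] $V/\gamma\to1$ in probability.
\item[(iv)] There is $c>0$ such that $\P(V\leq c\lambda h)\leq C_p(h/T)^p$ for all $p\geq1$ and $h\in[\lambda^{-1/2},1]$.
\end{itemize}
\end{lemma}

The proof is in Subsection \ref{appm}. The four coordinates of the limit come from
\begin{align*}
A_1&=-\frac1{\sqrt{n\gamma}}\sum x_{k-1}\xi_k,& A_2&=\frac1{\sqrt{2n}}\sum(\xi_k^2-1),\\
A_3&=\frac1{\sqrt n}\sum\Big(\sqrt w\,\frac{y_k}{\sqrt\mu}-\sqrt{1-w}\,\xi_k\Big),& A_4&=\frac1{\mu\sqrt{2n}}\sum(y_k^2-\mu).
\end{align*}

\begin{lemma}\label{clt}
We have $(A_1,A_2,A_3)\Rightarrow\N(0,I_3)$, and $(A_1,\dots,A_4)\Rightarrow\N(0,I_4)$ if $\mu\to\infty$. Each $A_i$ differs by $o_\P(1)$ from a function of $X^n$ and $\vt$. If $\mu\geq n^{1/4}$, an extension of the probability space carries a standard normal $Z$ with $A_4=Z+O_L(n^{-1/4})$.
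\end{lemma}
\begin{proof}
The $A_i$ are martingale sums. By Lemma \ref{moments}, the conditional covariance matrix of the first three tends to $I_3$. The fourth moments of their increments add up to $O(n^{-1}+(n\mu)^{-1})$. If $\mu\to\infty$, the same bound holds for $A_4$. Its variance is $1+1/(2\mu)$, and its conditional covariances with the others are $O(\mu^{-1/2})$. The martingale central limit theorem applies.

Given $\vt$, the variable $\eps_k+\mu=K_k+\eta_k$ is a function of $X^n$. Since $\eta_k=O_L(n^{-1/4})$, rounding recovers all $K_k$ and $\eta_k$ w.o.p. By Lemma \ref{moments}(i), replacing $\xi_k$ by $\eta_k/\|\eta_k\|_2$ changes each $A_i$ by a martingale sum that is $o(1)$ in $L^2$.

For the last claim we use Bobkov's theorem \cite{B}. For i.i.d.\ variables $\zeta_k$ with mean zero and variance one, and $p\geq1$, it bounds the $L^p$ distance between $n^{-1/2}\sum\zeta_k$ and $Z$ under the quantile coupling by $c_pn^{-1/2}(\E|\zeta_1|^{p+2})^{1/p}$. Here the standardized summands have bounded moments, and $\Var A_4=1+O(n^{-1/4})$.
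\end{proof}

The next lemma says that a few additional jump times are hidden by the Brownian noise. Let $D_1,D_2,\dots$ be independent copies of $D_{1,1}$, independent of a standard normal $\xi$.

\begin{lemma}\label{smooth}
If $m\Delta$ is small enough, the squared Hellinger distance between the laws of $\sqrt v\,\xi$ and $\sqrt v\,\xi+D_1+\dots+D_m$ is at most $Cm^2\Delta^2$.
\end{lemma}
\begin{proof}
Let $D=D_1+\dots+D_m$, let $D'$ be an independent copy, and let $\tau^2=m\theta^2\Delta^2/4$. Hoeffding's lemma gives $\E e^{tD}\leq e^{\tau^2t^2/2}$. The $\chi^2$ divergence, which dominates the squared Hellinger distance, therefore satisfies
\[
1+\chi^2=\E e^{DD'/v}\leq\E e^{\tau^2D^2/(2v^2)}=\E e^{\tau\xi D/v}\leq\E e^{\tau^4\xi^2/(2v^2)}=(1-\tau^4/v^2)^{-1/2}.
\]
It remains to note that $\tau^2/v=O(m\Delta)$.
\end{proof}

Let $q_\nu$ be the Poisson probability function with mean $\nu$. The following expansion, proved in Subsection \ref{appp}, produces the fourth coordinate.

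\begin{lemma}\label{poisson}
Let $d=\sqrt{n/2}/\mu$ and $j\in\Z$ satisfy $\max(1,|j|)\,d\leq\log n$. Then w.o.p., uniformly in such $\mu$ and $j$,
\[
\Big|\sum_{k=1}^n\log\frac{q_{\mu+j}(K_k+j)}{q_\mu(K_k)}-jdA_4+\frac{j^2d^2}2\Big|\leq n^{-1/5}.
\]
\end{lemma}

We also need a version of the transfer argument of \cite{LY}; compare \cite[Lemma 4.1]{Ni}.

\begin{lemma}\label{transfer}
Let $\P_n,\Q_n$ be probability measures, and let $\mathcal L_n$ be the density of the part of $\Q_n$ that is absolutely continuous with respect to $\P_n$. Suppose that under $\P_n$ we have $\log\mathcal L_n=\Lambda_n+o_\P(1)$, where $\Lambda_n$ is measurable for a sub-$\sigma$-field $\mathcal G_n$ and $\Lambda_n\Rightarrow\N(-a/2,a)$. Let $\Q_n'\ll\P_n|_{\mathcal G_n}$ be probability measures on $\mathcal G_n$ whose total variation distance to $\Q_n|_{\mathcal G_n}$ tends to zero. Then $\log(d\Q_n'/d\P_n|_{\mathcal G_n})=\Lambda_n+o_\P(1)$.
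\end{lemma}
\begin{proof}
We have $\E\mathcal L_n\leq1$, and the limit in law of $\mathcal L_n$ has mean one. So $(\mathcal L_n)$ is uniformly integrable and the singular mass of $\Q_n$ tends to zero. It follows that $\limsup_n\E|\mathcal L_n-e^{\Lambda_n}\wedge M|\to0$ as $M\to\infty$. Hence $\E[\mathcal L_n|\mathcal G_n]-\mathcal L_n\to0$ in $L^1$. The density of $\Q_n'$ differs from $\E[\mathcal L_n|\mathcal G_n]$ by $o(1)$ in $L^1$. Since $\log\mathcal L_n$ is tight, we may take logarithms.
\end{proof}

The last lemma, proved in Subsection \ref{appi}, concerns the integer normal mean.

\begin{lemma}\label{integer}
\begin{itemize}
\item[(i)] $g_d$ is odd and increasing, $g_d(x+1)=g_d(x)+1$, and $|g_d(x)-x|\leq1/2$.
\item[(ii)] If $d'\geq d$ and $x\geq0$, then $g_{d'}(x)\leq g_d(xd'^2/d^2)$.
\item[(iii)] If $d\geq1$ and $0\leq x\leq1/2$, then $g_d(x)\leq Ce^{-d^2(1/2-x)}$. The function $\psi$ is positive and continuous, and it satisfies \eqref{psi}.
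\item[(iv)] Let $J$ be uniform on $\{0,\dots,M\}$ and independent of $Z$. Then
\[
\liminf_{M\to\infty}\E\,\Var(J\,|\,J+Z/d)\geq\psi(d).
\]
\end{itemize}
\end{lemma}

\section{Proofs of the main results}

We first expand the likelihood ratio. We then prove the lower bound, and finally construct the estimators.

\subsection{Expansion of the log-likelihood ratio}\label{expand}

\begin{proof}[Proof of Theorem \ref{four}]
For an integer $j>-\mu$, let $\Q^{\vt,j}$ be the law of the complete data $(x_k,K_k,(U_{k,i})_{i\geq1})_{k\leq n}$ generated by \eqref{ar} when $K_k+j$ is Poisson with mean $\mu+j$. We keep $y_k=K_k-\mu$, and empty sums are zero. The law of $X^n$ under $\Q^{\vt,0}$ is $\P_n^\vt$.

The law $\P_n^{\vt+(0,0,j/\Delta)}$ is generated by the same recipe, except that the sum in \eqref{ar} runs up to $K_k+j$. Given $K_k$, the two sums differ by at most $|j|$ terms. By Lemma \ref{smooth}, and the convexity and subadditivity of the squared Hellinger distance,
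\begin{equation}\label{tv}
\big\|\Q^{\vt,j}(X^n\in\cdot)-\P_n^{\vt+(0,0,j/\Delta)}\big\|_{TV}\leq C\sqrt n\,|j|\Delta .
\end{equation}
Take $j=0$ for the direct part of (i), and $j=j_n$ for (ii). In both cases $|j|\leq C\mu/\sqrt n$, so the right-hand side is $O(\lambda\Delta^2)=o(1)$.

Let primes refer to $\vt'=\vt+\varphi z$, at which \eqref{tv} holds as well. The log-likelihood ratio of $\Q^{\vt',j}$ with respect to $\Q^{\vt,0}$ is a sum of three terms.

The first is $\sum\log(q_{\mu+j}(K_k+j)/q_\mu(K_k))$. It vanishes in (i). In (ii) it is $s_nA_4-s_n^2/2+o_\P(1)$ by Lemma \ref{poisson}.

For the second, put $t=(\mu'-\mu)/(\mu+j)=(1+o(1))z_3\sqrt{w/(n\mu)}$. Then
\begin{align*}
\sum\log\frac{q_{\mu'+j}(K_k+j)}{q_{\mu+j}(K_k+j)}&=\log(1+t)\sum y_k+n(\mu+j)\big(\log(1+t)-t\big)\\
&=z_3\sqrt w\,\frac{\sum y_k}{\sqrt{n\mu}}-\frac{z_3^2w}2+o_\P(1).
\end{align*}

The third comes from the Gaussian law of $x_k$ given the past, $K_k$ and the $U_{k,i}$. With $\tau=v'/v$, it equals
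\begin{equation}\label{gauss}
\Big[\frac{1-\tau^{-1}}2\sum\xi_k^2-\frac n2\log\tau\Big]+\frac1\tau\Big[\sum a_k\xi_k-\frac12\sum a_k^2\Big],
\end{equation}
where
\[
\sqrt v\,a_k=(\rho'-\rho)x_{k-1}-\kappa'(\mu'-\mu)+\Big\{\sum_{i\leq K_k}\big(e^{-\theta'\Delta U_{k,i}}-e^{-\theta\Delta U_{k,i}}\big)-(\kappa'-\kappa)\mu\Big\}.
\]
Since $\Delta\varphi_1=o(n^{-1/2})$, we have $\tau=1+z_2\sqrt{2/n}+o(n^{-1/2})$. The first bracket in \eqref{gauss} is thus $z_2A_2-z_2^2/2+o_\P(1)$. The term in braces has second moment at most $\mu\Delta^2z_1^2\varphi_1^2=O(\Delta^2/n)$. Therefore
\[
a_k=-n^{-1/2}\big(z_1x_{k-1}/\sqrt\gamma+z_3\sqrt{1-w}\big)+\widetilde a_k,\qquad\sum\E\widetilde a_k^2\to0 .
\]
The sum $\sum\widetilde a_k\xi_k$ is a martingale and tends to zero in $L^2$. Lemma \ref{moments} gives $\sum a_k^2=z_1^2+z_3^2(1-w)+o_\P(1)$.

Adding the three terms gives the claimed expansions for the complete data, with the $A_i$ in place of $S_n$ and $S_n'$. Along any subsequence on which $s_n$ converges, Lemmas \ref{clt} and \ref{transfer} and the bound \eqref{tv} transfer them to $X^n$. This proves (ii) and the direct part of (i).

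Conversely, suppose that $\lambda_n\Delta^2\geq c>0$ along a subsequence, on which we may assume $(\theta_n,\sigma_n)\to(\theta_\infty,\sigma_\infty)$. Let $m=\lfloor c/(2\Delta)\rfloor$, so that $\P(K_1<m)\to0$. For any choice of $\sigma\in[\sigma_n,\sigma_n+\varphi_2]$,
\[
W_n:=(D_1+\dots+D_m)/\sqrt v\Rightarrow\N(0,\beta),\qquad\beta=c\theta_\infty^2/(24\sigma_\infty^2)>0 .
\]
The law of $\eps_1$ is a mixture of translates of the law of $\sqrt v(\xi+W_n)$ and, with weight $\P(K_1<m)$, of translates of $\N(0,v)$. The weights and shifts do not depend on $\sigma$. By convexity, its Fisher information for $\log\sigma$ is at most
\[
2\P(K_1<m)+\int\frac{(\E\phi''(x-W_n))^2}{\E\phi(x-W_n)}\,dx\longrightarrow\frac2{(1+\beta)^2}.
\]
To justify the limit, bound the integrand by $\E[(\phi''^2/\phi)(x-W_n)]$. This function converges pointwise, and both it and its limit have integral $2$, so generalized dominated convergence applies.

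For $z=(0,1,0)$, the change in $\log\sigma$ is at most $(2n)^{-1/2}$. The Hellinger affinity of the two laws of $\eps_1$ is therefore at least $1-(1+o(1))/(8n(1+\beta)^2)$. So the affinity of $\P_n^{\vt_n}$ and $\P_n^{\vt_n+\varphi z}$ has lower limit greater than $e^{-1/8}$. Under \eqref{lan} it would tend to $e^{-1/8}$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem \ref{risk}(i)]
Write $d=d_n(\lambda_n)$. Passing to subsequences, we may assume that $d$ has a limit $d_0\in[0,\infty]$.

\medskip\noindent\emph{Case $d_0<\infty$.} Choose integers $m_n\geq1$ with $m_nd\to\delta>0$. If $d_0>0$ we take $m_n=1$, and if $d_0=0$ any $\delta$ is possible. Let $\lambda=\lambda_n+Jm_n/\Delta$, with $J$ uniform on $\{0,\dots,M\}$. These intensities are $\lambda_n(1+O(n^{-1/2}))$, and $r_n\sim\Delta^{-2}\psi(d)$ at each of them. The Bayes risk for $J$ is
\[
\E^{\vt_n}\Big[\min_a\frac1{M+1}\sum_{j=0}^M(a-j)^2\mathcal L_j\Big],
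\]
where $\mathcal L_j$ is the likelihood ratio of $J=j$ to $J=0$. By Theorem \ref{four}(ii) and Fatou's lemma, its lower limit is at least $\E\,\Var(J\,|\,J+Z/\delta)$. Let $M\to\infty$ and use Lemma \ref{integer}(iv). The lower limit in the theorem is then at least $\delta^2\psi(\delta)/\lim d^2\psi(d)$. This equals one if $d_0>0$, and tends to one as $\delta\to0$ if $d_0=0$.

\medskip\noindent\emph{Case $d_0=\infty$.} We may assume that $d\leq\log n$ for all $n$, or that $d>\log n$ for all $n$. Use the prior
\[
\lambda=\lambda_n+h+J/\Delta,
\]
where $h$ has the squared sine density on $[0,T^{-1/4}]$ and $J$ is independent and uniform on $\{0,\dots,M\}$. We take $M=0$ if $d>\log n$. On the support of the prior, $r_n\leq(1+o(1))r_n(\vt_n)$. Indeed, if $d>\log n$, the term containing $\psi$ is $O(n^{-\infty})$. If $d\leq\log n$, then $\lambda/\lambda_n=1+O(n^{-1/2}\log n)$ and \eqref{psi} applies.

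The Bayes risk is
\[
\E\,\Var(h\,|\,X^n,J)+\E\,\Var\big(\E[\lambda\,|\,X^n,J]\ \big|\ X^n\big).
\]
The complete data have Fisher information $n\Delta^2(\mu^{-1}+\kappa^2/v)$ for $\lambda$. This is at most $T\Gamma_{33}(\vt_n)$, because $\kappa^2\leq v/(\sigma^2\Delta)$ by the Cauchy-Schwarz inequality. The density of $h$ has information $4\pi^2\sqrt T$. The van Trees inequality \cite{GL} bounds the first term below by the inverse of the sum of these two quantities, which is $(1-o(1))\varphi_3^2$. This finishes the proof if $d>\log n$.

Now let $d\leq\log n$. The values of $\E[\lambda\,|\,X^n,J]$ at $J=i$ and $J=j$ differ by at least $|i-j|(\Delta^{-1}-1)$. A variance is half the mean squared difference of two independent copies. So the second term is at least $(\Delta^{-1}-1)^2\,\E\,\Var(J\,|\,X^n)$, and revealing $h$ can only decrease this. It suffices to prove that, for known $h$ and uniformly in $h$, the Bayes risk for $J$ is at least
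\begin{equation}\label{goal}
(1-o(1))\frac M{M+1}\psi(d)-O(n^{-\infty}).
\end{equation}

Put $\mu=(\lambda_n+h)\Delta$. Given $J=j$, let $K_k+j$ be the number of jumps in the $k$th interval. All $K_k$ are nonnegative w.o.p. Setting aside $j$ jump times in each interval, we can then write
\[
\eps_k=\kappa(K_k-\mu)+\sum_{i\leq K_k}D_{k,i}+\omega_k,
\]
where the $\omega_k$ are independent of everything else and distributed as $\sqrt v\,\xi+D_1+\dots+D_j$. Up to $O(n^{-\infty})$ in total variation, $X^n$ is thus obtained from the two independent samples $(K_k)$ and $(\omega_k)$ by a randomization that does not depend on $j$.

By Lemma \ref{smooth} and $n\Delta^2\to0$, the $M+1$ laws of $(\omega_k)$ are within $o(1)$ of each other in total variation. Hence they dominate a common measure of mass $1-o(1)$. Integrating against this measure, we see that the Bayes risk from both samples is at least $1-o(1)$ times the Bayes risk from $(K_k)$ alone.

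Let $p_j$ be the probability function of $(K_k)$ given $J=j$. Put $R=n^{-1}\sum(K_k-\mu)^2-\mu$, and consider the disjoint events $E_j=\{1/4\leq R-j\leq3/4\}$. On $E_j$ we keep only the contributions of $j$ and $j+1$. Since $\min_a(a^2p+(1-a)^2p')=pp'/(p+p')$, the Bayes risk from $(K_k)$ is at least
\[
\frac1{M+1}\sum_{j=0}^{M-1}\E\Big[\mathbf 1_{E_j}\frac{p_{j+1}}{p_j+p_{j+1}}\ \Big|\ J=j\Big].
\]
Let $d^{(j)}=\sqrt{n/2}/(\mu+j)$. Apply Lemmas \ref{clt} and \ref{poisson} with $\mu+j$ in place of $\mu$. Given $J=j$, they show that w.o.p.
\[
R-j=Z/d^{(j)}+o(1),\qquad\log(p_{j+1}/p_j)=t+o(1),\qquad t:=d^{(j)}Z-(d^{(j)})^2/2,
\]
with deterministic bounds on the errors. For fixed $a$, the event $\{|t|\leq a\}$ is therefore contained in $E_j$, up to probability $O(n^{-\infty})$. On $[-a,a]$, the density of $t$ is $(1+o(1))d^{-1}\phi(d/2)e^{-t/2}$. Each expectation above is thus at least
\[
(1-o(1))\frac{\phi(d/2)}d\int_{-a}^a\frac{dt}{2\cosh(t/2)}-O(n^{-\infty}).
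\]
The integral tends to $\pi$ as $a\to\infty$, and $\pi\phi(d/2)/d\sim\psi(d)$. This proves \eqref{goal}. Letting $M\to\infty$ completes the proof.
\end{proof}

\subsection{Construction of the estimator}\label{constr}

Let $Y_k=x_k-x_{k-1}=y_k-bx_{k-1}+\eta_k$. By Lemma \ref{moments}(i),
\[
Y_k-Y_{k-1}-(K_k-K_{k-1})=\eta_k-\eta_{k-1}-bY_{k-1}=O_L(\sqrt\Delta).
\]
Define $M_1=0$ and $M_k=M_{k-1}+\langle Y_k-Y_{k-1}\rangle$. Then w.o.p.\ $M_k=K_k-K_1$ for all $k$, and on that event
\[
Y_k-M_k=\alpha-bx_{k-1}+\eta_k,\qquad\alpha:=K_1-\mu .
\]
Let $(\widehat\alpha,\widehat b)$ minimize $n^{-1}\sum(Y_k-M_k-\alpha'+b'x_{k-1})^2$ over $\alpha'\in\R$ and $0\leq b'\leq2\Delta\max\Theta$. Let $\widehat s$ be the minimum. On the same event, the empirical variance of the $M_k$ equals $\widetilde\mu$, and we use the same symbol for it. Set
\[
\widehat w=\frac{\widehat s}{\widehat s+\widetilde\mu},\qquad\alpha^*=(1-\widehat w)\widehat\alpha-\widehat w\bar M,\qquad\widehat d=\min\Big(\frac{\sqrt{n/2}}{\widetilde\mu},\log n\Big).
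\]
The estimator $\widehat\lambda_n$ is the projection onto $[0,\Delta^{-2}]$ of
\begin{equation}\label{est}
\Delta^{-1}\big(g_{\widehat d}(\widetilde\mu+\alpha^*)-\alpha^*\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{risk}(ii)]
The projection reduces the error, and it makes events of probability $O(n^{-\infty})$ irrelevant to the risk. We may therefore study \eqref{est} with $M_k$ replaced by $K_k-K_1$ throughout. By Lemma \ref{integer}(i), its error is $(G-e)/\Delta$, where
\[
e=\alpha^*-\alpha,\qquad W=\widetilde\mu-\mu+e,\qquad G=g_{\widehat d}(W).
\]

\noindent\emph{Step 1: the fractional part.} We claim that
\begin{equation}\label{frac}
e=-\Delta\varphi_3\,(A_3+o_L(1)).
\end{equation}
Let $F=n^{-1}\sum(x_{k-1}-\bar x)\eta_k$. By Lemma \ref{moments}(i), $F=O_L(\sqrt{\lambda\Delta/n})$. The estimator $\widehat b$ is the projection of $b-F/V$ onto an interval of length $O(\Delta)$ that contains $b$. By Lemma \ref{moments}(iv), $\lambda V^{-1}\mathbf 1_{\{V>c\sqrt\lambda\}}=O_L(1)$ and $\P(V\leq c\sqrt\lambda)\leq C_p(\sqrt\lambda\,T)^{-p}$. Hence
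\[
\widehat b-b=O_L(\Delta/\sqrt{\lambda T}),
\]
and consequently
\begin{equation}\label{rss}
\widehat s=\frac1n\sum\eta_k^2-\bar\eta^2+2(\widehat b-b)F+(\widehat b-b)^2V=\frac1n\sum\eta_k^2+O_L(\Delta/n).
\end{equation}
In particular $\widehat s=\sigma^2\Delta(1+o_L(1))$. On $\{\widetilde\mu\geq\mu/2\}$, this and Lemma \ref{moments}(ii) give
\[
|\widehat w-w|\leq2\mu^{-2}|\widehat s\mu-\sigma^2\Delta\widetilde\mu|=o_L(1/\lambda).
\]
Since $n\mu=\lambda T\leq n^3$, the complement has probability $O((\lambda T)^{-p})$ for every $p$. Thus $\widehat w-w=o_L(1/\lambda)$. It follows that
\[
e=(1-\widehat w)\big(\bar\eta+(\widehat b-b)\bar x\big)-\widehat w\bar y=(1-w)\sigma\sqrt\Delta\,\bar\xi-w\bar y+o_L(\Delta/\sqrt T).
\]
This is \eqref{frac}, because $\Delta^2\varphi_3^2=w\mu/n=(1-w)\sigma^2\Delta/n$ is of order $\Delta^2/T$. Note that $A_3=O_L(1)$ and $\E A_3^2=1$.

\medskip\noindent\emph{Step 2: the integer part.} Let $d=\min(d_n(\lambda),\log n)$. There is a standard normal $Z$ such that the event
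\[
H=\big\{|\widehat d/d-1|\leq n^{-1/5},\ \ d|W|\leq|Z|+n^{-1/5},\ \ |Z|\leq\log n\big\}
\]
holds w.o.p. If $\mu\geq n^{1/4}$, this follows from $d_n(\lambda)(\widetilde\mu-\mu)=A_4+O_L(n^{-1/2})$, Lemmas \ref{moments}(ii) and \ref{clt}, and $e=O_L(n^{-3/4})$. If $\mu<n^{1/4}$, then $W=O_L(n^{-1/4})$ and $\widehat d=d=\log n$ w.o.p., so any $Z$ will do.

Put $d_-=(1-n^{-1/5})d$. On $H$, Lemma \ref{integer}(i)-(ii) gives $|G|\leq g_{d_-}((|Z|+n^{-1/6})/d_-)$. We have $\phi(z)/\phi(z+n^{-1/6})\to1$ uniformly on $[0,\log n]$. Using also Lemma \ref{integer}(iii), we get
\begin{equation}\label{int}
\E[G^2\mathbf 1_H]\leq(1+o(1))\psi(d_-)=(1+o(1))\psi(d).
\end{equation}
Moreover $\psi(d)\leq\psi(d_n(\lambda))+O(n^{-\infty})$.

\medskip\noindent\emph{Step 3: the cross term.} It remains to show that $\E[|Ge|\mathbf 1_H]=o(\psi(d)+\Delta^2\varphi_3^2)$. Along subsequences on which $d$ is bounded, $\psi(d)$ stays away from zero while $\Delta\varphi_3\to0$. The Cauchy-Schwarz inequality then suffices.

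Suppose that $d\to\infty$. On $H\cap\{|Z|\leq d/8\}$ we have
\[
|G|\leq g_{d_-}(1/4)\leq Ce^{-d_-^2/4}=o\big(\sqrt{\psi(d)}\big).
\]
On the other hand, $\E[e^2\mathbf 1_{\{|Z|>d/8\}}]=o(\Delta^2\varphi_3^2)$ by \eqref{frac}. Together with \eqref{int}, these bounds give $\E[|Ge|\mathbf 1_H]=o(\Delta\varphi_3\sqrt{\psi(d)})$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{threshold}]
By \eqref{scheme}, $\lambda_n^*\Delta^2\to0$. We have $d_n(c\lambda_n^*)^2=8c^{-2}\log(n/\Delta)$ and $T/\Delta^2=n/\Delta$. By \eqref{psi}, at $\lambda=c\lambda_n^*$ the quantity $T\Gamma_{33}r_n-1$ is of exact order
\[
(n/\Delta)^{1-c^{-2}}(\log(n/\Delta))^{-1/2}.
\]
It is at most of this order for smaller $\lambda$. The upper bounds follow from Theorem \ref{risk}(ii). For the lower bounds, apply Theorem \ref{risk}(i) on $[c'\lambda_n^*,c\lambda_n^*]$ and let $c'\uparrow c$.
\end{proof}

\subsection{Limit laws and the additional observation}

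\begin{proof}[Proof of Theorem \ref{extra}]
We begin with $\theta$ and $\sigma$, along any admissible sequence. Let $\widehat\theta=-\Delta^{-1}\log(1-\widehat b)$. With probability tending to one, $\widehat b=b-F/V$. Lemma \ref{moments} then gives $\widehat\theta-\theta=\varphi_1(A_1+o_\P(1))$.

Next, $\E\eta_1^2=\sigma^2c_1(\theta)+\mu c_2(\theta)$, where
\[
c_1(\theta)=\int_0^\Delta e^{-2\theta s}ds,\qquad c_2(\theta)=\int_0^1(1-e^{-\theta\Delta u})^2du .
\]
Let $\widehat\sigma^2=(\widehat s-\widetilde\mu c_2(\widehat\theta))^+/c_1(\widehat\theta)$. We have $c_1(\widehat\theta)/c_1(\theta)=1+o_\P(n^{-1/2})$, and
\[
\widetilde\mu c_2(\widehat\theta)-\mu c_2(\theta)=O_\P\big(\mu\Delta^2(n^{-1/2}+(n\mu)^{-1/2})\big)=o_\P(\Delta n^{-1/2}).
\]
By \eqref{rss}, $\widehat s-\E\eta_1^2=\sigma^2\Delta\sqrt{2/n}\,(A_2+o_\P(1))$. Hence $\widehat\sigma-\sigma=\varphi_2(A_2+o_\P(1))$.

(i) Suppose that $L_n\Delta/\sqrt n\to0$. Every sequence in question is then admissible and has $W=o_\P(1)$. So $\langle\widetilde\mu+\alpha^*\rangle=K_1$ with probability tending to one. On this event, the estimator $(\langle\widetilde\mu+\alpha^*\rangle-\alpha^*)/\Delta$ has error $-e/\Delta$. Efficiency follows from \eqref{frac} and Lemma \ref{clt}.

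Otherwise, $L_n\geq2c\sqrt n/\Delta$ along a subsequence, for some $c>0$. The intensity $\lambda_n=c\sqrt n/\Delta$ is admissible by \eqref{scheme}. By Theorem \ref{four}(ii) and Le Cam's first lemma, the laws at $\lambda_n$ and $\lambda_n+1/\Delta$ are mutually contiguous. No estimator has error $o_\P(1)$ under both.

(ii) Let $\delta=n^{1/4}\Delta^2$, so that $\lambda\delta\leq n^{1/4}$ and $\delta\sqrt\lambda\leq n^{-1/4}$. By \eqref{kunita} below, $X_s=O_L(1+\sqrt{\lambda\delta})$ for $s\leq\delta$. Thus \eqref{model} gives
\[
X_\delta-x_0=N_\delta-\lambda\delta+O_L(\sqrt\delta).
\]
By Lemma \ref{moments}(ii), $\delta(\widetilde\mu/\Delta-\lambda)=O_L(n^{-1/4})$. Therefore $\widehat N:=\langle X_\delta-x_0+\delta\widetilde\mu/\Delta\rangle$ equals $N_\delta$ w.o.p. On that event,
\[
\check\mu:=\frac\Delta\delta(\widehat N-X_\delta+x_0)=\mu+O_L(\Delta/\sqrt\delta)=\mu+O_L(n^{-1/8}).
\]
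Hence $\langle\check\mu+\alpha^*\rangle=K_1$ w.o.p. The projection of $(\langle\check\mu+\alpha^*\rangle-\alpha^*)/\Delta$ onto $[0,\Delta^{-2}]$ then equals, w.o.p., the projection of $\lambda-e/\Delta$. Both claims follow from \eqref{frac} and Lemma \ref{clt}.
\end{proof}

\section{Conclusion}

Under \eqref{scheme}, the LAN theorem of \cite{T}, with the corrected matrix, extends exactly to the intensities $\lambda=o(\Delta^{-2})$. Its lower bound is attained at every fixed parameter with $\lambda\geq1$. It stays attainable in mean square up to $\lambda_n^*$, and in law for $\lambda=o(\sqrt n/\Delta)$. On the rest of the admissible range, the risk is governed by an integer that the local expansion does not see.

We have not determined the exact risk when $\lambda\Delta^2$ stays away from zero. Our proofs also use that the drift is linear and that the jumps have a known common size. Nonlinear drifts and other lattice jump laws are left open.

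\section{Appendix}

\subsection{Moment estimates}\label{appm}

\begin{proof}[Proof of Lemma \ref{moments}]
For deterministic $f$, the compensated Poisson integral of $f$ has cumulants $\lambda\int f^r$ for $r\geq2$. Hence
\begin{equation}\label{kunita}
\Big\|\int f(s)\,(dN_s-\lambda\,ds)\Big\|_p\leq C_p\Big(\Big(\lambda\int f^2\Big)^{1/2}+\|f\|_\infty\Big).
\end{equation}

(i) The bounds on $x_k$, $\eps_k$ and $\bar y$ follow from \eqref{kunita}, since $\lambda\geq1$ and $n\mu\geq1$. In the same way $\bar\eps=O_L(\sqrt{\mu/n})$. The variable $\eta_k-\sqrt v\,\xi_k$ is such an integral over one interval, with $|f|\leq\theta\Delta$. So it is $O_L(\Delta\sqrt\mu+\Delta)=o_L(\sqrt\Delta)$. For $\bar x$, use $b\bar x=\bar\eps-(x_n-x_0)/n$.

(ii) We have $\E|y_1|^{2p}\leq C_p(\mu+\mu^p)$. Rosenthal's inequality gives $\sum(y_k^2-\mu)=O_L(\sqrt{n\mu}+\mu\sqrt n)$. Also $\bar y^2=O_L(\mu/n)$.

(iii) Squaring \eqref{ar} and summing gives
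\[
(1-\rho^2)\sum x_{k-1}^2=\sum\eps_k^2+2\rho\sum x_{k-1}\eps_k+x_0^2-x_n^2 .
\]
The first sum on the right has mean $n(1-\rho^2)\gamma$, which is of order $\lambda T$, and variance $O(n\mu+n\mu^2)=o(\lambda^2T^2)$. The other terms are $O_\P(\lambda\sqrt T)$. Finally $\bar x^2=o_\P(\lambda)$.

(iv) Let $\ell=\lceil h/\Delta\rceil$, so that $h\leq\ell\Delta\leq2h$ and $\ell=o(n)$. For $0\leq k<n-2\ell$, set
\[
\zeta_k=(x_{k+2\ell}-\rho^\ell x_{k+\ell})-(x_{k+\ell}-\rho^\ell x_k).
\]
The coefficients add up to zero and their absolute values add up to at most $4$. Hence $\sum\zeta_k^2\leq16nV$. The two brackets are independent and centered, so $\E\zeta_k^2\geq c'\lambda h$ for some $c'>0$. By \eqref{kunita} and $\lambda h\geq1$, we have $\zeta_k=O_L(\sqrt{\lambda h})$.

The $\zeta_k$ with $k$ in one residue class modulo $2\ell$ are independent. Summing over the classes gives $\sum(\zeta_k^2-\E\zeta_k^2)=O_L(\lambda h\sqrt{n\ell})$. By Markov's inequality,
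\[
\P\Big(\sum\zeta_k^2\leq c'n\lambda h/4\Big)\leq C_p(\ell/n)^p\leq C_p(2h/T)^p .\qedhere
\]
\end{proof}

\subsection{Translated Poisson laws}\label{appp}

\begin{proof}[Proof of Lemma \ref{poisson}]
Put $\delta=|j|/\mu$ and $\beta=\mu^{-1/2}+\delta$. By assumption, $\sqrt n\,\delta=O(\log n)$ and $\beta=O(n^{-1/4}\sqrt{\log n})$. Let $y=K_1-\mu$, $u=y/\sqrt\mu$ and $E=\{|u|\leq n^{1/20}\}$. Since $u=O_L(1)$, the event $E$ holds w.o.p. The same is true when $K_1+j$ is Poisson with mean $\mu+j$.

Extend $q_\nu$ to real arguments by the gamma function, and let $\Psi$ be the digamma function. Recall that $\Psi(x+1)=\log x+1/(2x)+O(x^{-2})$. On $E$, for $\nu$ between $\mu$ and $\mu+j$,
\[
\frac d{d\nu}\log q_\nu(\nu+y)=\log\nu+\frac y\nu-\Psi(\nu+y+1)=\frac{y^2-\nu}{2\nu^2}+O\big(\mu^{-3/2}(1+|u|)^3\big).
\]
Integrating, we find that on $E$
\[
\ell:=\log\frac{q_{\mu+j}(K_1+j)}{q_\mu(K_1)}=\frac j{2\mu}(u^2-1)+O\big(\delta\beta(1+|u|)^3\big).
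\]
In particular $\ell\to0$ uniformly on $E$. We have $\E[e^\ell\mathbf 1_E]=1-O(n^{-\infty})$ and $\E(u^2-1)^2=2+1/\mu$. Expanding the exponential gives
\[
\E[\ell\mathbf 1_E]=-\tfrac12\E[\ell^2\mathbf 1_E]+O(\delta^3)+O(n^{-\infty})=-\delta^2/4+O(\delta^2\beta)+O(n^{-\infty}).
\]
The variable $\ell\mathbf 1_E-j(u^2-1)/(2\mu)$ has this same mean, and its $L^p$ norms are $O(\delta\beta)+O(n^{-\infty})$. The sum of its $n$ independent copies is therefore
\[
-n\delta^2/4+O_L\big(n^{-1/4}(\log n)^{5/2}\big).
\]
Since $n\delta^2/4=j^2d^2/2$ and $j\sum(y_k^2/\mu-1)/(2\mu)=jdA_4$, the lemma follows.
\end{proof}

\subsection{The integer normal mean}\label{appi}

\begin{proof}[Proof of Lemma \ref{integer}]
(i) Oddness and equivariance are clear, and $g_d'$ is $d^2$ times a variance. Thus $g_d$ is increasing and fixes every point of $\frac12\Z$, which gives the bound.

(ii) With $t=d^2x$, the number $g_d(x)$ is the mean of $j\tanh(tj)$ under weights proportional to $\cosh(tj)e^{-d^2j^2/2}$. At fixed $t\geq0$, its derivative in $d^2$ is $-\frac12\mathrm{Cov}(j\tanh(tj),j^2)$. This is nonpositive, because both functions increase with $|j|$.

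(iii) For $d\geq1$ and $0\leq x\leq1/2$,
\[
g_d(x)\leq\sum_{j\geq1}je^{-d^2j(j/2-x)}\leq e^{-d^2(1/2-x)}\sum_{j\geq1}je^{-j(j-1)/2}.
\]
Positivity and continuity of $\psi$ follow from (i). So does $|\sqrt{\psi(d)}-1/d|\leq1/2$, which is the first part of \eqref{psi}. For the second part, the substitution $x=1/2+t/d^2$ gives
\[
\psi(d)=\frac{2\phi(d/2)}d\int_{-d^2/2}^\infty g_d\Big(\frac12+\frac t{d^2}\Big)^2e^{-t/2-t^2/(2d^2)}\,dt .
\]
As $d\to\infty$, $g_d(1/2+t/d^2)\to(1+e^{-t})^{-1}$. It is bounded by $Ce^t$ for $t\leq0$, and by $1+t$ for $t>0$. The integral therefore tends to $\int_\R e^{-t/2}(1+e^{-t})^{-2}dt=\pi/2$.

(iv) Given $J=j$, the error of the posterior mean is $g_d(Z/d)$ with both sums restricted to the indices between $-j$ and $M-j$. It tends to $g_d(Z/d)$ as $\min(j,M-j)\to\infty$. The claim follows from Fatou's lemma by averaging over $j$. Since the estimator $g_d$ has constant risk $\psi(d)$ on $\Z$, this also shows that $\psi(d)$ is the minimax risk.
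\end{proof}

\end{document}
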